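# CONVERGENCE OF POLICY IMPROVEMENT TO THE MAXIMAL AVERAGE REWARD IS UNDECIDABLE FOR COMPACT ACTION MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dekker showed that policy improvement can converge to a submaximal average reward in a multichain Markov decision chain with finitely many states, compact action sets and continuous data. We show that no algorithm can decide from the starting policy whether this will happen. This holds for one fixed unichain model with twelve states, polytopes as action sets, affine transition probabilities and concave quadratic rewards, and for rational starting policies whose runs have a unique maximizing policy in every iteration. We also prove that in every finite-state compact-action model with continuous data, whatever its chain structure, the average rewards of the iterates have only finitely many possible limits. Hence a run that comes close enough to the maximal value converges to it. For semialgebraic models with rational data, rational starting policies and lexicographic tie-breaking, the two results make convergence to the maximal value equivalent to the halting problem.

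## 1. INTRODUCTION.

With finitely many states and actions, Howard's policy improvement procedure (PIP) finds an optimal policy in finitely many steps. With compact action sets it may run forever. Under discounting its values still converge to the optimum (Puterman and Brumelle [1]), but for the average reward the situation is more delicate. Hordijk and Puterman [2] analysed the unichain case. Dekker [3] then gave a multichain example in which the average rewards converge to a submaximal value, and a unichain example in which ties between maximizing policies keep the policies and the bias vectors from converging. Later Golubin [4] gave a counter example to a result of [2], and proved convergence when some state is recurrent under every policy.

These papers provide sufficient conditions and individual examples. They do not say which limits are possible in general, or whether successful runs can be recognized. We answer both questions. In Section 4 we show, with no assumption on the chain structure, that the limit of the average rewards lies in an explicit finite set that depends only on the model. For semialgebraic models, success can therefore always be confirmed after finitely many iterations. In Section 5 we show that no algorithm can always confirm failure, because the PIP can execute an arbitrary program and reach the maximal value exactly when that program halts. The model used is unichain and the maximizing policies along the runs are unique. Thus the failures described in Theorems 1 and 3 of [3] occur without a multichain structure and without ties, and their occurrence is undecidable.

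The construction borrows from both examples in [3]. From the first, credited there to Hordijk, we take the idea that infinitely many small improvements can hold off a large one. From the second we take a ring of three groups of states that can be traversed in either direction. The simulation of machines by piecewise affine maps of the plane is due to Moore [5] and to Koiran, Cosnard and Garzon [6], and our use of truncated linear forms resembles the networks of Siegelmann and Sontag [7]. For finite action sets the known negative results concern computational cost; see Fearnley [8], Fearnley and Savani [9] and Zhong and Ye [10]. For Newton's method, to which the PIP is related [1], there is an undecidability result in the model of computation over the real numbers [11]. Our result concerns ordinary algorithms and rational inputs.

## 2. THE MODEL.

The state space $E$ has $N$ elements. In state $i$ an action $a$ is taken from a non-empty compact metric space $A(i)$. It earns $r_i(a)$ and leads to state $j$ with probability $P_{ij}(a)$, and these functions are continuous. A policy is an element $f$ of $F=\prod_i A(i)$. It has a reward vector $r(f)$, a transition matrix $P(f)$ and a Cesàro limit matrix $\Pi(f)$. Its average reward $g(f)=\Pi(f)r(f)$ and its bias $v(f)$ form the unique solution of

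$$g=P(f)g,\qquad g+v=r(f)+P(f)v,\qquad \Pi(f)v=0. \tag{1}$$

The maximal average reward is $g_i^*=\sup_{f\in F}g_i(f)$. The model is *unichain* if every $P(f)$ has exactly one minimal closed set. In that case $g(f)$ is a constant vector, which we identify with a number, and the second equation in (1) determines this number, and also $v$ up to an additive constant. Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is a vector of ones, and $y_+=\max(y,0)$.

We call a model *semialgebraic* if its action sets lie in Euclidean spaces and if these sets and the graphs of $P_{ij}$ and $r_i$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients. A set is *recursively enumerable* if some algorithm halts precisely on its elements. We use two classical results.

*Tarski's theorem* [12]. Quantifiers can be eliminated effectively from first-order formulas over the ordered field of real numbers. In particular the truth of sentences is decidable, and a point defined uniquely by a formula with rational coefficients has algebraic coordinates that can be computed exactly.

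*Minsky's theorem* [13, Chapter 14]. A two-counter machine is a finite list of labelled instructions acting on two non-negative integers. Each instruction names one counter and has one of two forms: "add 1 and go to $q'$", or "if the counter is 0 go to $q''$, otherwise subtract 1 and go to $q'$". One further label means "halt". For every recursively enumerable $H\subseteq\{0,1,2,\dots\}$ there is such a machine which, started with counters $(2^m,0)$, halts if and only if $m\in H$.

## 3. THE POLICY IMPROVEMENT PROCEDURE.

We use the procedure of [3], in exact arithmetic. Starting from any $f^{(1)}\in F$, iteration $n$ consists of the following steps.

*Evaluation.* Compute $g^{(n)}=g(f^{(n)})$ and $v^{(n)}=v(f^{(n)})$ from (1).

*Improvement.* For each $i$ let $A_n(i)$ be the set of actions that maximize $\sum_jP_{ij}(a)g_j^{(n)}$, and put

$$B_i^{(n)}=\max_{a\in A_n(i)}\Big[r_i(a)+\sum_jP_{ij}(a)v_j^{(n)}-v_i^{(n)}-g_i^{(n)}\Big]. \tag{2}$$

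Take for $f^{(n+1)}(i)$ an action that attains (2), retaining $f^{(n)}(i)$ if it does so. Stop if $f^{(n+1)}=f^{(n)}$.

A sequence of policies obtained in this way is a *run*. A run that stops is continued as a constant sequence. A policy that attains (2) in every state is a *maximizing policy*. For semialgebraic models, *lexicographic tie-breaking* means that the lexicographically least maximizer is taken whenever the old action cannot be retained.

In the unichain case $A_n(i)=A(i)$, and adding a constant to $v^{(n)}$ does not affect the improvement step.

## 4. THE POSSIBLE LIMITS IN THE GENERAL CASE.

Theorem 1 of [3] shows that the limit of $g^{(n)}$ can differ from $g^*$. We now describe what the limit can be.

Call a non-empty set $S\subseteq E$ *admissible* if there are a policy $f$ and a probability vector $\pi$ with $\pi P(f)=\pi$ and $\operatorname{supp}\pi\subseteq S$. Such pairs $(f,\pi)$ form a compact set, and we let $\gamma(S)$ be the maximum of $\pi r(f)$ over it. Call a vector $y$ *superharmonic* if $y\ge P(f)y$ for all $f\in F$. For a family $\mathcal S$ of pairwise disjoint admissible sets, consider the superharmonic vectors $y$ with

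$$y_i\ge\gamma(S)\qquad\text{for all } i\in S\in\mathcal S.$$

If there is a smallest one, denote it by $G(\mathcal S)$. Let $\Gamma$ be the set of all these vectors $G(\mathcal S)$. It is finite: its size is at most the number of partitions of a set with $N+1$ elements.

**THEOREM 1.** *Consider any model as in Section 2, unichain or not.*

*(a) In every run, $g^{(n)}$ is non-decreasing and converges to an element of $\Gamma$.*

*(b) There is an $\varepsilon>0$, depending only on the model, such that a run satisfies $g^{(n)}\to g^*$ if and only if $\|g^{(n)}-g^*\|<\varepsilon$ for some $n$.*

*(c) There is an algorithm which, given a semialgebraic model and a rational starting policy, halts if and only if $g^{(n)}\to g^*$ under lexicographic tie-breaking.*

PROOF. We begin with one iteration. This part is standard (compare Theorem 2 of [3]), but we need its details. Write $h=f^{(n+1)}$. By the definition of $A_n(i)$,

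$$P(h)g^{(n)}\ge P(f)g^{(n)}\quad\text{for all } f\in F,\qquad\text{and in particular}\quad P(h)g^{(n)}\ge g^{(n)}. \tag{3}$$

Let $C$ be a minimal closed set of $P(h)$ and $\pi$ its stationary distribution. Since $\pi(P(h)g^{(n)}-g^{(n)})=0$, the last inequality in (3) is an equality on $C$. By irreducibility $g^{(n)}$ has a constant value $\kappa$ on $C$, and $\max_a\sum_jP_{ij}(a)g^{(n)}_j=\kappa$ for $i\in C$. Consequently,

$$\text{for } i\in C,\ A_n(i)\text{ contains } f^{(n)}(i)\text{ and every action that keeps the chain in } C. \tag{4}$$

The action $f^{(n)}(i)$ makes the bracket in (2) zero, so $B^{(n)}\ge0$ on $C$. Multiplying $B^{(n)}=r(h)+P(h)v^{(n)}-v^{(n)}-g^{(n)}$ by $\pi$ gives

$$g_i^{(n+1)}=\pi r(h)=\kappa+\pi B^{(n)},\qquad i\in C. \tag{5}$$

Thus $g^{(n+1)}\ge g^{(n)}$ on the recurrent states of $h$. With (3) we obtain

$$g^{(n+1)}=\Pi(h)g^{(n+1)}\ge\Pi(h)g^{(n)}\ge g^{(n)}.$$

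The rewards are bounded, so $g^{(n)}$ has a limit $\bar g$. For every $f$ we have $g^{(n+1)}=P(h)g^{(n+1)}\ge P(h)g^{(n)}\ge P(f)g^{(n)}$. Hence $\bar g$ is superharmonic.

Next we identify $\bar g$ on recurrent states. The idea of letting $B^{(n)}$ vanish on a limiting recurrent set comes from the unichain analysis in [2]. Here we have no bound on $v^{(n)}$ and no continuity of $\Pi(f)$, so we take limits of stationary distributions instead.

Choose a subsequence of indices $n$ along which $P(f^{(n+1)})$ has the same minimal closed sets $C_1,\dots,C_k$, the stationary distributions on these sets converge, and $f^{(n+1)}$ converges to a policy $\bar h$. Fix $l$. Let $\pi^{(n)}\to\bar\pi$ be the distributions on $C_l$, and put $S_l=\operatorname{supp}\bar\pi\subseteq C_l$. Let $\kappa^{(n)}\to\bar\kappa$ be the constant values of $g^{(n)}$ on $C_l$.

By continuity and (5), $\bar\pi P(\bar h)=\bar\pi$ and $\bar\pi r(\bar h)=\bar\kappa$. So $S_l$ is admissible and $\bar\kappa\le\gamma(S_l)$. Equation (5) also gives $\pi^{(n)}B^{(n)}\to0$. As $B^{(n)}\ge0$ on $C_l$, it follows that $B_i^{(n)}\to0$ along the subsequence for every $i\in S_l$.

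Let $(f,\pi)$ attain $\gamma(S_l)$. The support of $\pi$ is closed under $P(f)$ and lies in $C_l$. By (4), $f(i)\in A_n(i)$ for every $i$ in this support. Therefore

$$\gamma(S_l)-\kappa^{(n)}=\pi\big[r(f)+P(f)v^{(n)}-v^{(n)}-g^{(n)}\big]\le\pi B^{(n)}\longrightarrow0 .$$

We conclude that $\bar g=\gamma(S_l)$ on $C_l$.

Now let $y$ be superharmonic with $y\ge\gamma(S_l)$ on $S_l$ for all $l$. A superharmonic vector of a finite irreducible chain is constant, so $y$ is constant on each $C_l$. Hence $y\ge\bar g\ge g^{(n+1)}$ on $C_1\cup\dots\cup C_k$. Along the subsequence,

$$y\ge\Pi(f^{(n+1)})y\ge\Pi(f^{(n+1)})g^{(n+1)}=g^{(n+1)}.$$

So $y\ge\bar g$, and $\bar g=G(\{S_1,\dots,S_k\})$. This proves (a).

For (b), take $\varepsilon>0$ smaller than $\|y-g^*\|$ for every $y\in\Gamma\setminus\{g^*\}$. Since $g^{(n)}\le\bar g\le g^*$, the inequality $\|g^{(n)}-g^*\|<\varepsilon$ forces $\bar g=g^*$. The converse is clear.

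For (c), the condition $\Pi(f)v=0$ says that $v$ lies in the range of $I-P(f)$. Hence $g(f)$, $v(f)$ and the next policy are defined by first-order formulas. The same is true of $g^*$, of admissibility, of $\gamma(S)$, and of the existence and value of $G(\mathcal S)$. By Tarski's theorem we can compute $g^*$, $\Gamma$, a rational $\varepsilon$ as in (b), and each $g^{(n)}$. The algorithm halts at the first $n$ with $\|g^{(n)}-g^*\|<\varepsilon$. □

## 5. UNDECIDABILITY IN THE UNICHAIN CASE.

By Theorem 1(c), the rational starting policies from which the PIP succeeds in a semialgebraic model form a recursively enumerable set. The next theorem shows that every recursively enumerable set can be encoded in this way, already in a very restricted class of models.

**THEOREM 2.** *Let $H\subseteq\{0,1,2,\dots\}$ be recursively enumerable. There is a unichain model with twelve states and rational data in which the action sets are convex polytopes, the transition probabilities are affine, the rewards are concave quadratic with values in $[-1,1]$, and $g^*=1$, and which has the following property. There are policies $f_\theta$, $0\le\theta\le\frac12$, affine in $\theta$ with rational coefficients, such that for each $m\geq 0$ the run from $f_\theta$ with $\theta=2^{-2^m}$ has a unique maximizing policy in every iteration, and:*

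*(a) if $m\in H$, the run stops at a policy with average reward $1$;*

*(b) if $m\notin H$, then $g^{(n)}<0$ for all $n$ and $g^{(n)}\to0$, the policies $f^{(n)}$ do not converge, and the vectors $v^{(n)}$ do not converge, even modulo constants.*

*If the number of states is allowed to depend on $H$, all action sets can be taken to be triangles or intervals.*

PROOF. We first express one step of a two-counter machine through squares of truncated linear forms. Secondly, we build a model in which such squares arise from maximizing quadratic rewards. Thirdly, we compute one iteration of the PIP. Finally, we follow the whole run.

*Step 1: the machine.* Take a machine for $H$ from Minsky's theorem. Let its instructions have labels $q=0,\dots,K$, with initial label $0$, and let $-1$ be the halting label. Let $e(q)\in\{1,2\}$ be the counter named by instruction $q$, and put $e(-1)=1$. The configuration with label $q$ and counters $z_1,z_2$ receives the code

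$$\xi=(\alpha,\beta)=\big(2q+2^{-z_{e(q)}},\ 2^{-z_{3-e(q)}}\big).$$

Then

$$\alpha<0\ \text{ for halting configurations},\qquad \alpha>0\ \text{ for all others}. \tag{6}$$

The code lies in $[2q,2q+\frac12]\times[0,1]$ if the named counter is positive, and in $\{2q+1\}\times[0,1]$ if it is zero. List these rectangles from left to right as $Q_1,\dots,Q_J$, and let $Q$ be their union. Their projections on the $\alpha$-axis are at least $\frac12$ apart.

An instruction halves, doubles or preserves each number $2^{-z_1},2^{-z_2}$. The rectangle determines which of these operations occur and what the next label is. So on each rectangle with $q\ge0$ the code of the next configuration is given by a rational affine map $\Phi$. Define $\Psi:Q\to\mathbb R^3$ by

$$\Psi(\xi)=(1,\Phi(\xi))\ \text{ if } q\ge0,\qquad \Psi(\xi)=0\ \text{ if } q=-1 .$$

We claim that there are a finite set $U$, rational linear forms $\lambda_u$ on $\mathbb R^3$ and vectors $w_u\in\mathbb Q^3$, $u\in U$, such that

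$$\sum_{u\in U}\big(\lambda_u(1,\xi)_+\big)^2\,w_u=\Psi(\xi),\qquad |\lambda_u(1,\xi)|\le1\qquad(\xi\in Q), \tag{7}$$

and such that each $\lambda_u(1,\cdot)$ has constant sign on each rectangle.

Let $\Psi_i$ be a rational affine map on $\mathbb R^2$ that agrees with $\Psi$ on $Q_i$, and let $\Psi_0=0$. Let $\tau_i$ be the least $\alpha$-coordinate in $Q_i$ minus $\frac14$. On $Q$ we have $|\alpha-\tau_i|\ge\frac14$ and

$$\Psi=\sum_{i=1}^J1_{\{\alpha>\tau_i\}}(\Psi_i-\Psi_{i-1}).$$

Let $\varphi$ be a coordinate of $\Psi_i-\Psi_{i-1}$, and put $y=\alpha-\tau_i$. Choose a rational $\zeta>0$ with $\zeta(1+|\varphi|)<\frac14$ on $Q$. Writing $\sigma(y)=(y_+)^2$, we have on $Q$

$$\sigma(y+\zeta\varphi+\zeta)-\sigma(y+\zeta\varphi)-\sigma(y+\zeta)+\sigma(y)=2\zeta^2\varphi\,1_{\{y>0\}},$$

because all four arguments have the sign of $y$. Each argument is a rational linear form in $(1,\xi)$. Dividing by $2\zeta^2$ and collecting the terms for all $i$ and all three coordinates gives the identity in (7). A positive rescaling of $\lambda_u$ and $w_u$ gives the bound. This proves the claim.

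*Step 2: the model.* We need a finite set $D$, a rational linear map $X:\mathbb R^D\to\mathbb R^3$, and non-negative vectors $c_u=(c_{su})_{s\in D}$ with

$$X\mathbf 1=0,\qquad Xc_u=-\eta w_u\quad(u\in U). \tag{8}$$

Here $\eta>0$ is a small number, fixed below. Either of the following choices satisfies (8).

(i) $D=\{0,1,2,3\}$ and $Xy=(y_1-y_0,\,y_2-y_0,\,y_3-y_0)$. Put $c_{0u}=\eta M$ and $c_{su}=\eta(M-w_{us})$ for $s=1,2,3$, where the integer $M$ exceeds all $|w_{us}|$.

(ii) $D$ is the disjoint union of $\{0\}$ and $U$, and $Xy=\sum_u(y_0-y_u)w_u$. Put $c_{su}=\eta$ if $s=u$, and $c_{su}=0$ otherwise.

Let $\mu$ be the uniform distribution on $D$, written as a row vector. Let $d_u$ be the row vector $\lambda_uX$, and let $X_2$ be the second row of $X$. The entries of each $d_u$ and of $X_2$ sum to zero. Choose a rational $\rho>0$ so small that

$$\nu=\mu-\rho X_2$$

is a strictly positive probability vector. None of these row vectors depends on $\eta$. We can therefore fix a rational $\eta\in(0,\frac12]$ such that

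$$\sum_uc_{su}\le1,\qquad 2\sum_uc_{su}|d_{us'}|<\mu_{s'}\qquad(s,s'\in D). \tag{9}$$

The state space is $E=\mathbb Z_3\times D$. We call $\{k\}\times D$ *group* $k$. An action in state $(k,s)$ is a pair $(b,a)$, where $a$ has one coordinate $a_u$ for each $u$ with $c_{su}>0$, subject to

$$0\le b\le1,\qquad 0\le a_u\le1-b .$$

The reward and the transition probabilities are

$$\begin{aligned}
r_{(k,s)}(b,a)&=1-2b-\sum_uc_{su}a_u^2,\\
P_{(k,s),(k+1,s')}(b,a)&=(1-b)\mu_{s'}+2\sum_uc_{su}a_ud_{us'},\\
P_{(k,s),(k-1,s')}(b,a)&=b\,\nu_{s'} ,
\end{aligned} \tag{10}$$

with no transitions inside a group. Choice (i) gives twelve states. Choice (ii) gives triangles, and intervals for $s=0$. The rest of the proof applies to both.

By (9) the probabilities in (10) are non-negative, and they sum to one. If $b<1$, every state of group $k+1$ is reached with positive probability. If $b=1$, the same holds for group $k-1$. Under any policy a non-empty closed set thus contains a whole group, and then a second whole group. Any two such sets intersect, so the model is unichain.

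The reward is at most $1$ and at least $1-2b-(1-b)^2\ge-1$. The policy $f^*$ that uses $(0,0)$ everywhere earns $1$ in every state. Hence $g^*=1$.

For $v\in\mathbb R^E$, let $v_k\in\mathbb R^D$ denote its restriction to group $k$. By (10), the quantity $r+Pv$ to be maximized in state $(k,s)$ equals

$$1+\mu v_{k+1}+b\,\Delta_k+\sum_uc_{su}\big(2a_u\lambda_u(Xv_{k+1})-a_u^2\big),\qquad \Delta_k=\nu v_{k-1}-\mu v_{k+1}-2 .$$

Maximizing the terms separately yields two rules.

(R1) If $\Delta_k<0$ and $\lambda_u(Xv_{k+1})\le1$ for all $u$, the unique maximizer in each state of group $k$ has $b=0$ and $a_u=\lambda_u(Xv_{k+1})_+$.

(R2) If $\Delta_k>0$ and $Xv_{k+1}=0$, the unique maximizer in each state of group $k$ is $(1,0)$.

*Step 3: one iteration.* For $j\in\mathbb Z_3$ and $a\in[0,1]^U$, define two policies by the following table. Each state uses only those coordinates of $a$ that occur in its action set.

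| policy | group $j$ | group $j+1$ | group $j+2$ |
|---|---|---|---|
| $p(j,a)$ | $(0,a)$ | $(1,0)$ | $(0,0)$ |
| $h(j,a)$ | $(0,a)$ | $(0,0)$ | $(0,0)$ |

Put $L=\sum_ua_u^2c_u\in[0,1]^D$. By (8) and the definition of $\nu$,

$$x:=-XL=\eta\sum_ua_u^2w_u,\qquad \delta:=\nu L-\mu L=\rho x_2 . \tag{11}$$

For $p(j,a)$, the average reward and, up to an additive constant, the bias are

$$g=-\tfrac12\nu L,\qquad v_j=(1-g)\mathbf 1-L,\qquad v_{j+1}=0,\qquad v_{j+2}=(2+\delta)\mathbf 1 . \tag{12}$$

Indeed, the equations $g+v=r+Pv$ in groups $j$, $j+1$ and $j+2$ become

$$g+(1-g-L_s)=1-L_s,\qquad g=-1+(1-g-\nu L),\qquad g+2+\delta=1+(1-g-\mu L),$$

and all three hold. From (12) we obtain the data for the improvement step.

| $k$ | $Xv_{k+1}$ | $\Delta_k$ |
|---|---|---|
| $j$ | $0$ | $\delta$ |
| $j+1$ | $0$ | $-3+g-\delta$ |
| $j+2$ | $x$ | $-3+g+\mu L$ |

Since $g\le0$, $|\delta|\le1$ and $\mu L\le1$, both $\Delta_{j+1}$ and $\Delta_{j+2}$ are negative.

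For $0<t\le1$ and $\xi\in Q$, define $a(t,\xi)\in[0,1]^U$ by

$$a_u(t,\xi)=t\,\lambda_u(1,\xi)_+ .$$

For $a=a(t,\xi)$, equations (7) and (11) give $x=\eta t^2\Psi(\xi)$.

Suppose that $\xi$ is the code of a non-halting configuration. Let $\xi'=(\alpha',\beta')$ be the code of its successor, and put $t'=\eta t^2$. Then

$$x=t'(1,\xi'),\qquad \lambda_u(x)_+=a_u(t',\xi')\le1,\qquad \delta=\rho t'\alpha' .$$

By (R1), group $j+2=j-1$ chooses $(0,a(t',\xi'))$ and group $j+1$ chooses $(0,0)$. Group $j$ chooses $(1,0)$ if $\alpha'>0$, by (R2), and $(0,0)$ if $\alpha'<0$, by (R1). In view of (6) the maximizing policy is unique, and one iteration maps

$$p\big(j,a(t,\xi)\big)\ \longmapsto\ \begin{cases}p\big(j-1,a(t',\xi')\big)&\text{if } \xi' \text{ is not halting},\\[2pt] h\big(j-1,a(t',\xi')\big)&\text{if } \xi' \text{ is halting}.\end{cases} \tag{13}$$

Now consider a policy $h(j,a)$ for which $x=0$. This includes the second outcome in (13), since $\Psi$ vanishes on halting codes. It also includes $f^*=h(j,0)$. With $\ell=\mu L\in[0,1]$, substitution shows that $g+v=r+Pv$ is solved by

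$$g=1-\tfrac{\ell}{3},\qquad v_j=\tfrac{\ell}{3}\mathbf 1-L,\qquad v_{j+1}=0,\qquad v_{j+2}=-\tfrac{\ell}{3}\mathbf 1 .$$

For every $k$ we have $Xv_k=0$, and hence $\nu v_k=\mu v_k\in[-\frac23,0]$. So all $\Delta_k$ are negative. By (R1) the unique maximizing policy is $f^*$:

$$h(j,a)\ \longmapsto\ f^*\qquad\text{whenever } x=0. \tag{14}$$

*Step 4: the run.* Put $\xi(\theta)=(\theta,1)$ if $e(0)=1$, and $\xi(\theta)=(1,\theta)$ if $e(0)=2$. Define

$$f_\theta=p\big(0,a(1,\xi(\theta))\big).$$

For $0\le\theta\le\frac12$ the point $\xi(\theta)$ stays in one rectangle, on which each $\lambda_u(1,\cdot)$ has constant sign. Hence $f_\theta$ is affine in $\theta$, with rational coefficients.

For $\theta=2^{-2^m}$, the point $\xi_0=\xi(\theta)$ is the code of the initial configuration with counters $(2^m,0)$. Let $\xi_1,\xi_2,\dots$ be the codes of the later configurations, and put $t_0=1$ and $t_{n+1}=\eta t_n^2$. By (13), as long as $\xi_n$ is not halting,

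$$f^{(n+1)}=p\big(-n,a(t_n,\xi_n)\big). \tag{15}$$

If $m\in H$, let $\xi_T$ be the halting code. By (13) and (14), $f^{(T+1)}=h(-T,a(t_T,\xi_T))$ and $f^{(T+2)}=f^*$, at which the procedure stops. This proves (a).

If $m\notin H$, then (15) holds for all $n$. In every iteration $L\ge0$ and $XL\neq0$, so $g^{(n)}=-\frac12\nu L<0$. Since $t_n\to0$, the quantities $L$, $\delta$ and $g^{(n)}$ tend to zero. Along the three residue classes of $n$ modulo $3$, the policies tend to the three distinct policies $p(j,0)$. By (12), the corresponding bias vectors tend, modulo constants, to the vectors with values $1,0,2$ on groups $j,j+1,j+2$. No two of these vectors differ by a constant. This proves (b). □

Together the two theorems determine exactly how hard the convergence question is.

**THEOREM 3.** *Consider the problem of deciding, for a semialgebraic model and a rational starting policy, whether $g^{(n)}\to g^*$ under lexicographic tie-breaking. This problem is many-one equivalent to the halting problem. It remains so for one fixed twelve-state unichain model of the kind in Theorem 2, with the starting policy as the only input. In that model no computable function of the rational starting policy bounds the number of iterations that a successful run needs to reach a non-negative average reward.*

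PROOF. By Theorem 1(c), the problem reduces to the halting problem. Conversely, apply Theorem 2 with $H$ the halting set. The computable map that sends $m$ to $f_\theta$, $\theta=2^{-2^m}$, reduces $H$ to the problem for the resulting model. If a computable bound existed, we could decide whether $m\in H$ by performing that many iterations and inspecting the sign of the average reward. □

We close with three remarks. First, periodicity plays no part in Theorem 2. Replacing every $P(f)$ by $\frac12(I+P(f))$ makes all chains aperiodic, preserves $g(f)$ and doubles $v(f)$. The bracket in (2) is unchanged, and so is every run.

Secondly, Section 5 of [3] quotes from [2] that $g^{(n)}\to g^*$ in the unichain case, and that $v^{(n)}$ converges if each iteration has a unique maximizing policy. Theorem 2(b) shows that both statements, in the form quoted, need a further hypothesis. It does not conflict with a hypothesis of unique maximizers for *every* vector $v$, because $\delta=0$ produces a tie at the limit policies $p(j,0)$. Nor does it conflict with [4], because each group is transient under one of these policies.

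Finally, the twelve-state model has action sets of high dimension, while the model with triangles has many states. We have not determined the least number of states for which the problem is undecidable.
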